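# Concentration of Opinion Distributions in Gossip Dynamics over Arbitrary and Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a single survey of a gossiping population has a predictable outcome. In the model, random pairs of neighbors move to the midpoint of their opinions, stubborn agents never move, and the initial opinions are fixed numbers in $[0,1]$. We prove that the opinion vector satisfies Talagrand's concentration inequality with an absolute constant, on every undirected graph, at every time, and in the steady state. Consequently, the histogram of the $n_r$ regular opinions is at expected Wasserstein distance at most $9n_r^{-1/3}$ from its mean. This order is optimal over all graphs. If all regular agents have degree at least $d\ge2$, their steady-state laws are within $O(d^{-1/2}\log^{3/2}d)$ of the solution of a distributional fixed-point equation, and the exponent $1/2$ is optimal. Finally, we consider random graphs with independent edges and expected degrees $\omega(\log n)$. There the expected graph predicts the steady-state laws of all agents uniformly if and only if it predicts their means uniformly.

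## 1. Introduction

A survey records the opinions that people hold at one moment. Xing and Johansson [20] motivate their study of the gossip model with four empirical histograms, showing consensus, polarization, clustering, and dissensus. Under degree and eigenvalue conditions, they prove that expected final opinions over a random graph are close to those over the expected graph, and that time-averaged opinions are close to both.

When stubborn agents disagree, however, the other opinions keep fluctuating [1]. A survey then records neither expected opinions nor time averages, and the difference can change the category of the histogram.

**Example 1.1.** The block model simulated in [20] has two outer communities that follow opposite stubborn camps, and a middle community. The middle community may be linked to both camps or to neither. Its expected final opinions are neutral in both cases. We show in Section 5 that, in large networks, a survey tells the two cases apart. In the first case the middle community is spread uniformly between the camps, which is dissensus. In the second it forms a tight cluster.

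This leads to the question of the paper. *Does the histogram recorded by one survey concentrate, and does the expected graph predict it?* The difficulty is that the opinions are dependent, and that the process may take arbitrarily long to forget a random event.

### 1.1. Related Work

Acemoğlu, Como, Fagnani, and Ozdaglar [1] study the stationary law of gossip with stubborn agents and its first two moments. The comparison of random and expected graphs in [20] has been extended to equilibria of Friedkin–Johnsen models [10, 19]. These comparisons concern a vector that is deterministic once the graph is given.

Opinion distributions have mainly been studied through mean-field limits. Como and Fagnani [8] derive a measure-valued differential equation for fully mixing populations, including populations exposed to an influential environment. Equation (2.2) below is a network version of its equilibrium condition. Uniform-in-time limits are known for a synchronous model on block models in which all agents give a fixed positive weight to external signals [3], and for exchangeable populations of anchored agents [21].

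For the averaging process without stubborn agents [2, 7], Sau [17] proves sharp second-moment concentration on tori. The closest graph-independent results that we know bound the variance of one linear statistic, the consensus value, in averaging models that do not conserve the sum [4, 9].

Talagrand's inequality [18] concerns independent variables. Its extensions to dependent variables assume mixing [16] or a Dobrushin condition [13]. Concentration bounds for contracting Markov chains [12] depend on the contraction rate, which for gossip can be arbitrarily small.

### 1.2. Contribution

We prove Talagrand's inequality for the gossip opinion vector with no condition on the graph (Theorem 4.1). We then show that the worst-case rate of concentration of the histogram is $n_r^{-1/3}$ (Theorem 4.3). For graphs of large degree we identify the steady-state law of every agent (Theorem 4.5). For random graphs with expected degrees $\omega(\log n)$, we reduce the prediction of these laws to the prediction of their means (Theorem 4.7).

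None of these four results needs a spectral gap, exchangeability, block structure, or a lower bound on stubborn influence. To our knowledge they are new.

The reason for this generality is that an update can move opinions only by using up disagreement, and each agent has a bounded budget of disagreement. Frasca and Hendrickx [9] use such a balance for the variance of the average. We use a weighted version that holds along every trajectory, so it survives any change of measure.

We combine it with the entropy method [6]. Following a gradient under a tilted path law is an idea we take from Lehec [11], and treating small partial derivatives first is modeled on Bobkov and Ledoux [5]. The analysis of the fixed-point equation is in the spirit of the contraction method [15].

### 1.3. Outline

Section 2 defines the models, and Section 3 poses three problems. Section 4 solves them, Section 5 works out Example 1.1, and Section 6 concludes. The proofs are in the appendices.

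### Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $u_+=\max\{u,0\}$. Absolute values, squares, minima, and inequalities of vectors are entrywise. The letters $C,c,c_0$ denote positive absolute constants, and $C,c$ may change between occurrences.

The point mass at $y$ is $\delta_y$. For probability measures $\mu,\nu$ on $[0,1]$ with distribution functions $F_\mu,F_\nu$, the Wasserstein distance is
$$W(\mu,\nu)=\inf \mathbb E|Y-Y'|=\int_0^1|F_\mu-F_\nu|=\sup_{\phi}\Big|\int\phi\,d\mu-\int\phi\,d\nu\Big|.$$
The infimum is over couplings of $\mu$ and $\nu$, and the supremum is over 1-Lipschitz functions.

## 2. Preliminaries

### 2.1. Gossip Model with Stubborn Agents

The agent set $\mathcal V$ has $n\ge2$ elements. It consists of a set $\mathcal V_r$ of $n_r\ge1$ regular agents and a possibly empty set $\mathcal V_s$ of stubborn agents. A *graph* is a symmetric nonnegative matrix $[a_{ij}]$ with zero diagonal and no edges between stubborn agents. The degree of $i$ is $d_i=\sum_ja_{ij}$.

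The initial opinions $X(0)\in[0,1]^{n_r}$ and the stubborn opinions $z_j\in[0,1]$ are deterministic. We write $X_j(t)=z_j$ for $j\in\mathcal V_s$.

At time $t$ an edge $e_t=\{i,j\}$ is drawn with probability proportional to $a_{ij}$, independently of the past. Each regular endpoint moves to $(X_i(t)+X_j(t))/2$. Thus
$$X(t+1)=Q_tX(t)+R_tz, \tag{2.1}$$
where $Q_t$ and $R_t$ depend only on $e_t$. The matrix $Q_t$ averages two coordinates if both endpoints are regular, and halves one coordinate otherwise. On a graph without edges nothing moves.

**Proposition 2.1** ([1, 7, 14]). *The vector $X(t)$ converges in distribution to a random vector $X(\infty)$, whose law is invariant under (2.1). If every regular agent has a path to a stubborn agent, this is the only invariant law. On a component without stubborn agents, the opinions converge to their initial average.*

The *expected final opinions* are $\mathbf x_i=\mathbb EX_i(\infty)$. The *histogram* at time $t\in\mathbb N\cup\{\infty\}$ is the random measure
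$$\mu(t)=\frac1{n_r}\sum_{i\in\mathcal V_r}\delta_{X_i(t)}.$$

### 2.2. Opinion Profiles

A *profile* is a family $\nu=(\nu_i)_{i\in\mathcal V}$ of probability measures on $[0,1]$ with $\nu_j=\delta_{z_j}$ for $j\in\mathcal V_s$. Profiles form a complete metric space under
$$\operatorname{dist}(\nu,\nu')=\max_iW(\nu_i,\nu_i').$$
The *final profile* $\pi$ consists of the laws $\pi_i$ of $X_i(\infty)$.

Suppose that all regular agents have positive degree. Let $P$ be the stochastic matrix with $P_{ij}=a_{ij}/d_i$ for $i\in\mathcal V_r$ and $P_{jj}=1$ for $j\in\mathcal V_s$. Define $(T\nu)_i$ as the law of $(Y+Y')/2$, where $Y\sim\nu_i$ and $Y'\sim\sum_jP_{ij}\nu_j$ are independent. If neighbors had independent opinions, the final profile would solve
$$\nu=T\nu. \tag{2.2}$$

### 2.3. Gossip Model over Random Graphs

We use the random graph with stubborn agents (RG-S) of [20]. Each pair $\{i,j\}$ containing a regular agent is an edge of $\mathcal G$ with probability $\psi_{ij}$, independently, and edges have weight one. The *expected graph* has weights $\psi_{ij}$. Superscripts $\mathcal G$ and $*$ mark quantities over these two graphs, with the same $X(0)$ and $z$. In particular, $\pi^{\mathcal G}$ and $\mathbf x^{\mathcal G}$ are conditional on $\mathcal G$.

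Let $d_{\min}$ and $d_{\max}$ be the smallest and largest expected degrees of regular agents. Let $d^s_{\min}$ be the smallest expected number of stubborn neighbors of a regular agent.

## 3. Problem Formulation

The first problem asks whether two surveys of independent runs give the same result.

**Problem 1.** Given any graph, bound the fluctuations of statistics of $X(t)$, and of the histogram $\mu(t)$, uniformly in $t$.

Theorems 4.1 and 4.3 solve this problem. The steady-state histogram concentrates around the average of the laws $\pi_i$, so we next need to describe these laws.

**Problem 2.** Bound the distance between the final profile and a solution of (2.2).

Theorem 4.5 does so in terms of degrees alone. In applications, only a random graph model of the network may be available.

**Problem 3.** Given an RG-S, determine when the expected graph predicts $\pi^{\mathcal G}$, and bound the error in predicting $\mu^{\mathcal G}(\infty)$.

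Theorem 4.7 addresses this problem when $d_{\min}\ge16\log n$.

## 4. Main Results

### 4.1. Concentration over Arbitrary Graphs

A map $b$ with values in $[0,\infty)^{n_r}$ is a *slope* of $f:[0,1]^{n_r}\to\mathbb R$ if
$$f(x)-f(y)\le\langle b(x),|x-y|\rangle\qquad\text{for all }x,y.$$
A convex function that is $L$-Lipschitz in the Euclidean norm has a slope with $\|b\|\le L$, namely the absolute value of a subgradient. A function that is $b_i$-Lipschitz in its $i$-th coordinate has the constant slope $(b_i)$, whether or not it is convex.

**Theorem 4.1 (Concentration of the opinion vector).** *Consider the gossip model over any graph, and let $b$ be a slope of $f$.*

*(i) For every $t\in\mathbb N$,*
$$\operatorname{Var}f(X(t))\le17\,\mathbb E\|b(X(t))\|^2.$$

*(ii) If $\|b(x)\|\le L$ for all $x$, then for every $t\in\mathbb N\cup\{\infty\}$ and $\lambda\in\mathbb R$,*
$$\log\mathbb E\exp\{\lambda[f(X(t))-\mathbb Ef(X(t))]\}\le24\lambda^2L^2.$$
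*Hence, for $r>0$, each of the events $\pm[f(X(t))-\mathbb Ef(X(t))]\ge r$ has probability at most $\exp\{-r^2/(96L^2)\}$.*

*Proof.* See Appendix A.

**Remark 4.2.** Up to the constant, part (ii) is the bound that Talagrand's inequality gives for independent opinions. For example, the mean, the standard deviation, and the mean pairwise distance of the opinions have fluctuations $O(n_r^{-1/2})$ on every graph. For finite $t$ the proof uses only the independence of the edges $e_s$, so it also covers graphs that change deterministically in time. □

**Theorem 4.3 (Concentration of the histogram).**

*(i) For every graph, every $t\in\mathbb N\cup\{\infty\}$, and every $r>0$,*
$$\mathbb E\,W(\mu(t),\mathbb E\mu(t))\le9n_r^{-1/3},$$
$$\mathbb P\{W(\mu(t),\mathbb E\mu(t))\ge9n_r^{-1/3}+r\}\le e^{-n_rr^2/96}.$$

*(ii) For every sufficiently large $K$, there are a connected unweighted graph with $n_r=K^3$ regular and $K+1$ stubborn agents, and stubborn opinions, such that*
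$$\mathbb E\,W(\mu(\infty),\mu_0)\ge c\,n_r^{-1/3}$$
*for every deterministic probability measure $\mu_0$.*

*Proof.* See Appendix B.

**Remark 4.4.** Independent opinions would give the rate $n_r^{-1/2}$. The slower rate occurs with $n_r^{1/3}$ communities, each close to a consensus whose position is random.

The Wasserstein distance cannot be replaced by the Kolmogorov distance. Appendix B gives graphs on which the fraction of agents above $1/2$ is nearly zero and nearly one, each with probability bounded away from zero. □

### 4.2. Profile of Final Opinions

**Theorem 4.5 (Approximation of the final profile).**

*(i) Let $d\ge2$. Suppose that every regular agent $i$ has positive degree and satisfies $\sum_jP_{ij}^2\le1/d$. This holds if all weights are at most one and all regular agents have degree at least $d$. Then (2.2) has exactly one solution $\nu$ with mean vector $\mathbf x$, and*
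$$\operatorname{dist}(\pi,\nu)\le C\,\frac{(\log d)^{3/2}}{\sqrt d}.$$

*(ii) For every sufficiently large integer $d$, there are an unweighted graph in which all regular agents have degree at least $d$, and stubborn opinions, such that $\operatorname{dist}(\pi,\nu)\ge c/\sqrt d$.*

*Proof.* See Appendix C.

**Remark 4.6.** Iterating (2.2) at a fixed agent shows that
$$\nu_i=\operatorname{Law}\Big(\sum_{k\ge1}2^{-k}Y_k\Big),\qquad Y_k\text{ independent with law }\sum_jP_{ij}\nu_j. \tag{4.1}$$
Since $P\mathbf x=\mathbf x$, the variances $\sigma_i^2$ of the laws $\nu_i$ satisfy
$$3\sigma_i^2=\sum_jP_{ij}\sigma_j^2+\gamma_i,\qquad\gamma_i:=\sum_jP_{ij}(\mathbf x_j-\mathbf x_i)^2. \tag{4.2}$$
Therefore $\gamma_i/3\le\sigma_i^2\le\max_j\gamma_j/2$. So, as $d\to\infty$, all steady-state variances vanish uniformly if and only if $\max_i\gamma_i\to0$. □

### 4.3. Concentration over Random Graphs

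Let $\nu^*$ be the solution of (2.2) over the expected graph with mean vector $\mathbf x^*$. The predicted histogram is $\bar\nu^*=n_r^{-1}\sum_{i\in\mathcal V_r}\nu_i^*$.

**Theorem 4.7 (Prediction by the expected graph).** *Consider an RG-S with $d_{\min}\ge16\log n$. Put $\eta=\sqrt{(\log n)/d_{\min}}$ and $\varepsilon^{\mathcal G}=\|\mathbf x^{\mathcal G}-\mathbf x^*\|_\infty$. Each of the following statements holds with probability at least $1-4/n$.*

*(i) The final profiles satisfy*
$$\varepsilon^{\mathcal G}\le\operatorname{dist}(\pi^{\mathcal G},\pi^*)\le\varepsilon^{\mathcal G}+C\eta\log(1/\eta).$$

*(ii) With the probability taken over both the graph and the dynamics,*
$$W(\mu^{\mathcal G}(\infty),\bar\nu^*)\le\varepsilon^{\mathcal G}+C\eta\log(1/\eta)+9n_r^{-1/3}+10\sqrt{(\log n)/n_r}.$$

*(iii) If also $d^s_{\min}\ge16\log n$, then $\varepsilon^{\mathcal G}\le6\sqrt{d_{\max}\log n}\,/\,d^s_{\min}$.*

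*Proof.* See Appendix D.

**Remark 4.8.** When $d_{\min}=\omega(\log n)$, part (i) shows that $\operatorname{dist}(\pi^{\mathcal G},\pi^*)\to0$ in probability if and only if $\varepsilon^{\mathcal G}\to0$ in probability. Large degrees alone do not force this. For example, take a clique with one possible edge to each of two opposite stubborn agents, each edge present with probability $1/2$.

Part (iii) is an elementary maximum-principle bound, included to make (ii) explicit. It tends to zero when $d^s_{\min}=\omega(\sqrt{d_{\max}\log n})$, which the hypotheses of the entry-wise concentration result of [20] imply. Under those hypotheses, the expected graph therefore predicts the outcome of a single steady-state survey. □

## 5. Example

We treat the block model of [20] analytically, letting $n\to\infty$. There are three regular communities of size $0.3n$. There are two stubborn communities of size $0.05n$, to which we give the opinions $1$ and $0$.

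Regular agents are linked with probability $(\log n)^2/n$ within a community and $(\log n)^{1.1}/n$ across communities. Permitted links to stubborn agents have probability $(\log n)^{3.5}/n$. The first community may link only to opinion $1$, and the third only to opinion $0$. The middle community may link to both in case (a), and to neither in case (b).

By Chernoff's bound, with probability tending to one, every regular agent has $1+o(1)$ times its expected number of neighbors in each community. The equation $P\mathbf x=\mathbf x$ then gives expected final opinions $1-o(1)$ and $o(1)$ in the outer communities.

For each middle agent, the average of $\mathbf x$ over its neighbors outside the middle community is $1/2+o(1)$. The maximum principle gives $\mathbf x_i=1/2+o(1)$ on that community. These estimates are uniform and hold over both graphs. Hence $\varepsilon^{\mathcal G}\to0$ in probability, and by Theorem 4.7(ii) it suffices to find the limit of $\bar\nu^*$.

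In case (a), the variables $Y_k$ in (4.1) converge to fair bits for every middle agent. Thus, in probability,
$$\mu^{\mathcal G}(\infty)\to\tfrac13\big(\delta_0+\operatorname{Unif}[0,1]+\delta_1\big).$$

In case (b), a middle agent has a vanishing share of its neighbors outside its community, and $\max_i\gamma_i\to0$. By (4.2), in probability,
$$\mu^{\mathcal G}(\infty)\to\tfrac13\big(\delta_0+\delta_{1/2}+\delta_1\big).$$
The histogram of expected final opinions has the second limit in both cases.

## 6. Conclusion

In the gossip model, the outcome of one survey concentrates on every graph, at the worst-case rate $n_r^{-1/3}$. When degrees are large, the steady-state outcome is described by a fixed-point equation. When expected degrees are $\omega(\log n)$, the expected graph predicts all individual steady-state laws as soon as it predicts all their means. We do not know whether the logarithmic factor in Theorem 4.5(i) is necessary.

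## Appendix A. Proof of Theorem 4.1

Fix $t<\infty$. There are finitely many edge sequences $(e_0,\dots,e_{t-1})$ of positive probability, and we consider only those. Put
$$\mathcal F_s=\sigma(e_0,\dots,e_{s-1}),\qquad h_s=|X(s+1)-X(s)|.$$
Sums over $s$ run from $0$ to $t-1$.

The matrix $Q_s$ is symmetric and nonnegative, with row sums at most one and diagonal entries at least $1/2$. It increases neither $\|\cdot\|$ nor $\|\cdot\|_\infty$. The vector $h_s$ is supported on the regular endpoints of $e_s$, where its entries are equal and at most $1/2$. Hence
$$Q_sh_s\le h_s,\qquad\|h_s\|_1\le1,\qquad\|h_s\|\le1/\sqrt2,\qquad v\le2Q_sv\ \text{ for }v\ge0. \tag{A.1}$$

For a vector $v\ge0$, define $v_t=v$ and $v_s=Q_sv_{s+1}$. The first lemma is the disagreement budget.

**Lemma A.1.** *For every edge sequence and every $v\ge0$,*
$$\sum_s\langle v_{s+1},h_s\rangle^2\le\tfrac12\|v\|^2.$$

*Proof.* Let $q(y)=y(1-y)$. Then
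$$q\Big(\frac{y+y'}2\Big)=\frac{q(y)+q(y')}2+\Big(\frac{y-y'}2\Big)^2.$$
Since $q(z_j)\ge0$, this gives the entrywise inequality $q(X(s+1))\ge Q_sq(X(s))+h_s^2$.

Let $w_t=v^2$ and $w_s=Q_sw_{s+1}$. Taking the inner product with $w_{s+1}$ yields
$$\langle w_{s+1},h_s^2\rangle\le\langle w_{s+1},q(X(s+1))\rangle-\langle w_s,q(X(s))\rangle.$$
As $0\le q\le1/4$, summation gives $\sum_s\langle w_{s+1},h_s^2\rangle\le\|v\|^2/4$.

By Cauchy–Schwarz, $(Q_su)^2\le Q_s(u^2)$ for every $u$, so $v_s^2\le w_s$ by backward induction. Since $h_s$ has at most two nonzero entries,
$$\langle v_{s+1},h_s\rangle^2\le2\langle v_{s+1}^2,h_s^2\rangle\le2\langle w_{s+1},h_s^2\rangle.\qquad\square$$

Now let $\widetilde{\mathbb P}$ be *any* law on edge sequences, and let $v\ge0$ be any function of the whole sequence. Given $\mathcal F_s$, draw an independent copy $e'_s$ from the $\widetilde{\mathbb P}$-conditional law of $e_s$. A prime on an $\mathcal F_{s+1}$-measurable quantity means that it is evaluated at $(e_0,\dots,e_{s-1},e'_s)$. Define
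$$B_s=\widetilde{\mathbb E}[v_s\mid\mathcal F_s],\qquad\Gamma_s=\langle B_{s+1},h_s+h_s'\rangle.$$

**Lemma A.2.** $\sum_s\widetilde{\mathbb E}\,\Gamma_s^2\le17\,\widetilde{\mathbb E}\|v\|^2$.

*Proof.* Put $\beta^2=\widetilde{\mathbb E}\|v\|^2$. The vector $h_s$ is $\mathcal F_{s+1}$-measurable, so Jensen's inequality and Lemma A.1 give
$$\sum_s\widetilde{\mathbb E}\langle B_{s+1},h_s\rangle^2\le\beta^2/2. \tag{A.2}$$

Let $M_s=Q_sB_{s+1}$. Then $\widetilde{\mathbb E}[M_s\mid\mathcal F_s]=B_s$ and $\|M_s\|\le\|B_{s+1}\|$. Since $B_t=v$, telescoping gives
$$\sum_s\widetilde{\mathbb E}\|M_s-M_s'\|^2=2\sum_s\big(\widetilde{\mathbb E}\|M_s\|^2-\widetilde{\mathbb E}\|B_s\|^2\big)\le2\beta^2. \tag{A.3}$$

By (A.1), $B_{s+1}\le2M_s$ and $\langle M_s',h_s'\rangle\le\langle B_{s+1}',h_s'\rangle$. Therefore
$$\Gamma_s\le\langle B_{s+1},h_s\rangle+2\langle B_{s+1}',h_s'\rangle+\sqrt2\,\|M_s-M_s'\|.$$
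The two inner products have the same law. Minkowski's inequality, (A.2), and (A.3) give
$$\Big(\sum_s\widetilde{\mathbb E}\,\Gamma_s^2\Big)^{1/2}\le\Big(\frac3{\sqrt2}+2\Big)\beta\le\sqrt{17}\,\beta.\qquad\square$$

We apply the lemma with $v=b(X(t))$. Let $X'$ be the state at time $t$ when $e_s$ is replaced by $e_s'$ and all other edges are kept. By (2.1),
$$|X(t)-X'|\le Q_{t-1}\cdots Q_{s+1}(h_s+h_s').$$
Consequently,
$$f(X(t))-f(X')\le Y_s:=\langle v_{s+1},h_s+h_s'\rangle,\qquad\widetilde{\mathbb E}[Y_s\mid\mathcal F_{s+1}]=\Gamma_s. \tag{A.4}$$
Here and below, $e_s'$ is held fixed in conditional expectations given $\mathcal F_{s+1}$.

**Proof of (i).** Take $\widetilde{\mathbb P}=\mathbb P$ and $u_s=\mathbb E[f(X(t))\mid\mathcal F_s]$. Independence of the edges gives $u'_{s+1}=\mathbb E[f(X')\mid\mathcal F_{s+1}]$, so $u_{s+1}-u'_{s+1}\le\Gamma_s$ by (A.4). This difference is symmetric in law. Hence
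$$\operatorname{Var}f(X(t))=\sum_s\mathbb E(u_{s+1}-u_s)^2=\sum_s\mathbb E(u_{s+1}-u_{s+1}')_+^2\le\sum_s\mathbb E\,\Gamma_s^2,$$
and Lemma A.2 finishes the proof. □

**Proof of (ii).** Let $\Omega$ be the finite set of possible values of $X(t)$. It contains $X'$, so only the slope inequality on $\Omega$ is needed.

*Step 1: small slopes.* Assume in addition that $\|b\|_\infty\le1/8$. We show that
$$\log\mathbb E\,e^{\pm(f-\mathbb Ef)}\le22L^2, \tag{A.5}$$
where $f$ stands for $f(X(t))$.

Fix $0<|\lambda|\le1$. Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda f}$, and let $\widetilde{\mathbb P}$ have density $e^{\lambda f-\Lambda(\lambda)}$. Put
$$U_s=\mathbb E[e^{\lambda f}\mid\mathcal F_s],\qquad\rho_s=U_{s+1}/U_{s+1}'.$$
Under $\widetilde{\mathbb P}$, the conditional law of $e_s$ has density $U_{s+1}/U_s$ with respect to its original law. So $\widetilde{\mathbb E}[U_s/U_{s+1}'\mid\mathcal F_s]=1$, and hence $\widetilde{\mathbb E}\rho_s=\widetilde{\mathbb E}[U_{s+1}/U_s]$. Using $\log y\le y-1$, we obtain
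$$\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\sum_s\widetilde{\mathbb E}\log\frac{U_{s+1}}{U_s}\le\sum_s(\widetilde{\mathbb E}\rho_s-1). \tag{A.6}$$
The variables $\rho_s$ and $1/\rho_s$ have the same law. Thus
$$\widetilde{\mathbb E}\rho_s-1=\widetilde{\mathbb E}\Big[\frac{(\rho_s-1)^2}{\rho_s}\mathbf 1_{\{\rho_s>1\}}\Big]\le\widetilde{\mathbb E}(\rho_s-1)_+^2=\widetilde{\mathbb E}(\rho_s^{-1}-1)_+^2. \tag{A.7}$$

Independence under $\mathbb P$ gives $U'_{s+1}=\mathbb E[e^{\lambda f(X')}\mid\mathcal F_{s+1}]$. Equivalently,
$$\rho_s^{-1}=\widetilde{\mathbb E}\big[e^{-\lambda(f(X(t))-f(X'))}\mid\mathcal F_{s+1}\big].$$
By (A.1) and $\|v_{s+1}\|_\infty\le1/8$, we have $0\le Y_s\le1/4$. On $[0,1/4]$ we have $e^y\le1+\kappa y$, where $\kappa=4(e^{1/4}-1)$. We use (A.4) in two ways.

- If $\lambda>0$, Jensen's inequality gives $\rho_s\le e^{\lambda\Gamma_s}\le1+\kappa\lambda\Gamma_s$.
- If $\lambda<0$, then $\rho_s^{-1}\le\widetilde{\mathbb E}[e^{|\lambda|Y_s}\mid\mathcal F_{s+1}]\le1+\kappa|\lambda|\Gamma_s$.

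In both cases, (A.6), (A.7), and Lemma A.2 yield
$$\lambda\Lambda'(\lambda)-\Lambda(\lambda)\le17\kappa^2\lambda^2L^2\le22\lambda^2L^2.$$
So $(\Lambda(\lambda)/\lambda)'\le22L^2$. Also $\Lambda(\lambda)/\lambda\to\mathbb Ef$ as $\lambda\to0$. Integrating over $(0,1]$ and over $[-1,0)$ proves (A.5).

*Step 2: truncation.* For a general slope, put $\hat b=\min\{b,1/8\}$ and
$$g(x)=\max_{y\in\Omega}\big\{f(y)-\langle\hat b(y),|x-y|\rangle\big\},\qquad x\in\Omega.$$
If $y(x)$ is a maximizer, the triangle inequality shows that $x\mapsto\hat b(y(x))$ is a slope of $g$. So Step 1 applies to $g$.

Taking $y=x$ gives $g\ge f$. The slope inequality for $f$ and the bound $(u-1/8)_+\le2u^2$ give
$$g(x)-f(x)\le\max_{y\in\Omega}\sum_i(b_i(y)-1/8)_+\le2L^2.$$
Hence $\log\mathbb Ee^{\pm(f-\mathbb Ef)}\le24L^2$. Applying this to $|\lambda|f$ proves the claim for finite $t$.

The function $f$ is $L$-Lipschitz, so the claim passes to $t=\infty$ by Proposition 2.1. The tail bounds follow from Markov's inequality with $|\lambda|=r/(48L^2)$. □

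## Appendix B. Proof of Theorem 4.3

**Proof of (i).** First let $t<\infty$. Let $F$ be the distribution function of $\mu(t)$, and put $\bar F=\mathbb EF$. Partition $[0,1]$ into consecutive intervals $I_1,\dots,I_K$ of length $1/K$. Let $\phi_k(y)$ be the length of $I_k\cap[y,1]$. Then
$$f_k:=\int_{I_k}F=\frac1{n_r}\sum_{i\in\mathcal V_r}\phi_k(X_i(t)).$$

On each interval, the mean absolute deviation of a function from its average is at most half its oscillation. The oscillations of $F$ sum to at most one, and so do those of $\bar F$. Replacing both functions by their interval averages gives
$$W(\mu(t),\mathbb E\mu(t))\le\frac1K+\sum_k|f_k-\mathbb Ef_k|. \tag{B.1}$$

The function $\phi_k$ equals $1/K$ to the left of $I_k$, decreases with unit slope on $I_k$, and vanishes to the right of it. So for $y\in I_l$ and any $y'$,
$$\phi_k(y)-\phi_k(y')\le\beta_k(y)|y-y'|,\qquad\beta_k(y)=\begin{cases}0,&k<l,\\1,&k=l,\\1/(k-l),&k>l.\end{cases}$$
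Thus $f_k$ has the slope $(\beta_k(x_i)/n_r)_i$. Moreover, $\sum_k\beta_k(y)^2\le1+\sum_{j\ge1}j^{-2}<2.645$.

Theorem 4.1(i) now gives $\sum_k\operatorname{Var}f_k\le45/n_r$. By (B.1) and Cauchy–Schwarz,
$$\mathbb EW(\mu(t),\mathbb E\mu(t))\le\frac1K+\sqrt{\frac{45K}{n_r}}.$$
For $K=\lfloor n_r^{1/3}\rfloor\ge n_r^{1/3}/2$, this is at most $9n_r^{-1/3}$. The bound extends to $t=\infty$ by convergence in distribution.

Finally, the distance of the histogram from a fixed measure is $1/n_r$-Lipschitz in each opinion. Theorem 4.1(ii) with $L=n_r^{-1/2}$ gives the tail bound. □

For the lower bounds, let $H_m$ be a clique of $m\ge2$ regular agents in which agent $1$ is also joined to two stubborn agents, with opinions $0$ and $1$. Put
$$\xi_i=X_i(\infty)-\tfrac12,\qquad\bar\xi=\frac1m\sum_{i=1}^m\xi_i,\qquad D=\sum_{i=1}^m(\xi_i-\bar\xi)^2.$$

**Lemma B.1.** *On $H_m$, the vectors $\xi$ and $-\xi$ have the same law, and*
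$$\mathbb ED\le\frac1m,\qquad\mathbb P\Big\{|\bar\xi|\ge\frac1{34\sqrt m}\Big\}\ge c_0.$$

*Proof.* The symmetry follows from the uniqueness of the invariant law. By invariance, the expected changes of a function of $\xi$, summed over all edges, add to zero.

Apply this to $\|\xi\|^2$. The clique edges contribute $-\frac12\sum_{i<j}(\xi_i-\xi_j)^2=-mD/2$. Each of the two stubborn edges contributes at most $1/4$. Hence $\mathbb ED\le1/m$.

Next apply it to $(m\bar\xi)^2$. Only the stubborn edges change $m\bar\xi$, and they change it by $\pm1/4-\xi_1/2$. Therefore
$$m\,\mathbb E[\bar\xi\xi_1]=\tfrac1{16}+\tfrac14\mathbb E\xi_1^2\ge\tfrac1{16}.$$
Put $s=(m\mathbb E\bar\xi^2)^{1/2}$. Since $\mathbb E(\xi_1-\bar\xi)^2\le1/m$, Cauchy–Schwarz bounds the left side by $s^2+s$. Thus $s\ge1/17$.

Theorem 4.1(ii) gives $\mathbb E\bar\xi^4\le C/m^2$. By the Paley–Zygmund inequality,
$$\mathbb P\big\{\bar\xi^2\ge\tfrac14\mathbb E\bar\xi^2\big\}\ge\frac9{16}\,\frac{(\mathbb E\bar\xi^2)^2}{\mathbb E\bar\xi^4}\ge c_0.\qquad\square$$

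On the event in the lemma, the fraction of agents with $\xi_i\bar\xi\le0$ is at most $D/(m\bar\xi^2)\le34^2D$, which tends to zero in probability. Together with the symmetry, this proves the last claim of Remark 4.4.

**Proof of (ii).** Take $K$ copies of $H_m$ with $m=K^2$, and identify their stubborn agents of opinion $0$. In copy $k$, change the other stubborn opinion to $y_k=1/2+k/(2K)$.

Each update affects only one clique. So the product of the invariant laws of the copies is invariant, and by uniqueness it is the law of $X(\infty)$. The cliques are therefore independent, and clique $k$ has the law of $y_k(\frac12+\xi)$.

Let $\chi_k(y)$ be $y-y_k/2$ clipped to $[-1/(8K),1/(8K)]$. These functions vary on intervals with disjoint interiors, so every sum $\sum_k\pm\chi_k$ is 1-Lipschitz. Hence
$$W(\mu(\infty),\mu_0)\ge\sum_k\Big|\int\chi_k\,d\mu(\infty)-\int\chi_k\,d\mu_0\Big|.$$

Let $Z_k$ be the average of $\chi_k(X_i(\infty))$ over clique $k$. The $k$-th difference above is $Z_k/K$ plus a term independent of $Z_k$. Since $Z_k$ is symmetric, the expected absolute value of this difference is at least $\mathbb E|Z_k|/K$.

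Replacing each opinion by the average of its clique and using Lemma B.1, we get
$$\mathbb E|Z_k|\ge\mathbb E\min\Big\{\frac{|\bar\xi|}2,\frac1{8K}\Big\}-\mathbb E\sqrt{D/m}\ge\frac{c_0}{68K}-\frac1{K^2}.$$
Summing over $k$ gives $\mathbb EW(\mu(\infty),\mu_0)\ge c/K=c\,n_r^{-1/3}$ for large $K$. □

## Appendix C. Proof of Theorem 4.5

Write $X=X(\infty)$. For a regular agent $i$ and a continuous function $\phi$, invariance gives
$$\mathbb E\phi(X_i)=\sum_jP_{ij}\,\mathbb E\phi\Big(\frac{X_i+X_j}2\Big). \tag{C.1}$$
In particular, $P\mathbf x=\mathbf x$. We first show that $\pi$ almost solves (2.2).

**Lemma C.1.** *Under the hypothesis of Theorem 4.5(i), $\operatorname{dist}(\pi,T\pi)\le C\sqrt{(\log d)/d}$.*

*Proof.* Fix $i\in\mathcal V_r$ and a 1-Lipschitz function $\phi$. For $y\in[0,1]$, put
$$G(y)=\sum_jP_{ij}\,\phi\Big(\frac{y+X_j}2\Big),\qquad\bar G(y)=\mathbb EG(y).$$
By (C.1), $\int\phi\,d\pi_i=\mathbb EG(X_i)$. By the definition of $T$, $\int\phi\,d(T\pi)_i=\mathbb E\bar G(X_i)$. The two integrals thus differ by at most $\mathbb E\sup_y|G(y)-\bar G(y)|$.

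For fixed $y$, the function $G(y)$ of $X$ has the slope $(P_{ij}/2)_{j\in\mathcal V_r}$, whose squared norm is at most $1/(4d)$. Theorem 4.1(ii) gives
$$\log\mathbb Ee^{\lambda(G(y)-\bar G(y))}\le6\lambda^2/d.$$

The function $G-\bar G$ is 1-Lipschitz in $y$. Choose $\lceil d\rceil$ points such that every $y$ is within $1/d$ of one of them. Bounding the maximum over these points by a sum of exponentials yields, for $\lambda>0$,
$$\mathbb E\sup_y|G(y)-\bar G(y)|\le\frac1d+\frac{\log(2\lceil d\rceil)}\lambda+\frac{6\lambda}d.$$
Take $\lambda=\sqrt{d\log d}$. □

The map $T$ can contract the means arbitrarily slowly. The next lemma shows that it forgets everything else at a rate independent of the graph.

**Lemma C.2.** *Let $\nu,\nu'$ be profiles with mean vectors $\mathbf m,\mathbf m'$. For every $k\in\mathbb N$,*
$$\operatorname{dist}(T^k\nu,T^k\nu')\le\|\mathbf m-\mathbf m'\|_\infty+2^{-k/2}, \tag{C.2}$$
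$$\operatorname{dist}(\nu,\nu')\le\|\mathbf m-\mathbf m'\|_\infty+2^{-k/2}+k\big[\operatorname{dist}(\nu,T\nu)+\operatorname{dist}(\nu',T\nu')\big]. \tag{C.3}$$

*Proof.* Start from the list $(i)$. In each of $k$ rounds, replace every entry $J$ by a pair $(J,J')$, where $J'$ is drawn independently from row $J$ of $P$. This produces agents $J_1,\dots,J_{2^k}$ whose joint law does not depend on $\nu$.

By induction, $(T^k\nu)_i$ is the law of $2^{-k}\sum_lY_l$, where, given the list, the $Y_l\sim\nu_{J_l}$ are independent. Each $Y_l$ has conditional variance at most $1/4$. So this average is at expected distance at most $2^{-k/2}/2$ from $2^{-k}\sum_l\mathbf m_{J_l}$. Using the same list for $\nu'$ proves (C.2).

Coupling the two summands in the definition of $T$ shows that $T$ does not increase $\operatorname{dist}$. Thus $\operatorname{dist}(\nu,T^k\nu)\le k\operatorname{dist}(\nu,T\nu)$, and (C.3) follows from the triangle inequality. □

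**Proof of (i).** The map $T$ acts on mean vectors by $(I+P)/2$, so every $T^l\pi$ has mean vector $\mathbf x$. By (C.2), $\operatorname{dist}(T^k\pi,T^{k+l}\pi)\le2^{-k/2}$. Hence $T^k\pi$ converges to a fixed point $\nu$ with mean vector $\mathbf x$. Uniqueness also follows from (C.2).

Now apply (C.3) to $\pi$ and $\nu$ with $k=\lceil\log_2d\rceil$, and use Lemma C.1. □

**Proof of (ii).** Take $H_m$ with $m=d+1$. All regular agents have $\mathbf x_i=1/2$. In (4.2) we have $\gamma_1=1/(2(m+1))$ and $\gamma_i=0$ otherwise, so $\sigma_1^2\le1/(4(m+1))$.

Put $\sigma^2=\max_{i\ne1}\sigma_i^2$. Equation (4.2) gives $3\sigma^2\le\sigma^2+\sigma_1^2/(m-1)$, so $\sigma\le1/m$. Therefore
$$\int|y-\tfrac12|\,d\nu_2(y)\le\frac1m.$$

On the other hand, agents $2,\dots,m$ are exchangeable, so Lemma B.1 gives $\mathbb E(\xi_2-\bar\xi)^2\le1/(m(m-1))$. Hence
$$\int|y-\tfrac12|\,d\pi_2(y)=\mathbb E|\xi_2|\ge\frac{c_0}{34\sqrt m}-\frac1{m-1}.$$
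The function $|y-\frac12|$ is 1-Lipschitz, so $W(\pi_2,\nu_2)\ge c/\sqrt d$ for large $d$. □

## Appendix D. Proof of Theorem 4.7

We first show that $\nu^*$ almost solves (2.2) over the random graph. Let $F_j$ be the distribution function of $\nu_j^*$. For $i\in\mathcal V_r$, put
$$\bar d_i=\sum_j\psi_{ij},\qquad\bar F_i=\frac1{\bar d_i}\sum_j\psi_{ij}F_j,$$
$$Z_i(y)=\sum_ja_{ij}\big(F_j(y)-\bar F_i(y)\big)=\sum_j(a_{ij}-\psi_{ij})\big(F_j(y)-\bar F_i(y)\big).$$

The terms of the last sum are independent, centered, and bounded by one in absolute value. Their variances add to at most $\bar d_i$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{\lambda|Z_i(y)|}\le2e^{\lambda^2\bar d_i}$ for $0\le\lambda\le1$.

By Jensen's inequality, the same bound holds with $\int_0^1|Z_i|$ in place of $|Z_i(y)|$. Taking $\lambda=\sqrt{(\log n)/\bar d_i}$ gives
$$\mathbb P\Big\{\int_0^1|Z_i|>3\sqrt{\bar d_i\log n}\Big\}\le2n^{-2}.$$
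Chernoff's bound gives $\mathbb P\{d_i<\bar d_i/2\}\le e^{-\bar d_i/8}\le n^{-2}$. So, with probability at least $1-3/n$,
$$d_i\ge\bar d_i/2\quad\text{and}\quad\int_0^1|Z_i|\le3\sqrt{\bar d_i\log n}\qquad\text{for all }i\in\mathcal V_r. \tag{D.1}$$

We work on this event. For each regular agent,
$$W\Big(\sum_jP^{\mathcal G}_{ij}\nu_j^*,\ \sum_jP^*_{ij}\nu_j^*\Big)=\frac1{d_i}\int_0^1|Z_i|\le6\eta.$$
Since $T^*\nu^*=\nu^*$, it follows that $\operatorname{dist}(T^{\mathcal G}\nu^*,\nu^*)\le3\eta$.

**Proof of (i).** Lemma C.1 applies to both graphs with $d=d_{\min}/2\in[2,n]$. It gives
$$\operatorname{dist}(\pi^{\mathcal G},T^{\mathcal G}\pi^{\mathcal G})\le C\eta,\qquad\operatorname{dist}(\pi^*,T^*\pi^*)\le C\eta.$$
Apply (C.3) with $k=\lceil2\log_2(1/\eta)\rceil$, once for $T^{\mathcal G}$ and once for $T^*$. As $\eta\le1/4$, we obtain
$$\operatorname{dist}(\pi^{\mathcal G},\nu^*)\le\varepsilon^{\mathcal G}+C\eta\log(1/\eta),\qquad\operatorname{dist}(\pi^*,\nu^*)\le C\eta\log(1/\eta). \tag{D.2}$$
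The triangle inequality gives the upper bound. The lower bound holds because $W$ is at least the distance between the means. □

**Proof of (ii).** Given $\mathcal G$, the mean histogram is $n_r^{-1}\sum_{i\in\mathcal V_r}\pi_i^{\mathcal G}$. By the convexity of $W$, it is within $\operatorname{dist}(\pi^{\mathcal G},\nu^*)$ of $\bar\nu^*$. Combine (D.2) with Theorem 4.3(i), applied conditionally on $\mathcal G$ with $r=10\sqrt{(\log n)/n_r}$. The additional failure probability is at most $1/n$. □

**Proof of (iii).** By Chernoff's bound, outside a further event of probability at most $1/n$, every regular agent has at least $d^s_{\min}/2$ stubborn neighbors.

Let $u=\mathbf x^*-\mathbf x^{\mathcal G}$, which vanishes on $\mathcal V_s$. We have $\int_0^1F_j=1-\mathbf x_j^*$ and $\int_0^1\bar F_i=1-\mathbf x_i^*$. Together with $P^{\mathcal G}\mathbf x^{\mathcal G}=\mathbf x^{\mathcal G}$, this gives
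$$\sum_ja_{ij}(u_i-u_j)=\int_0^1Z_i,\qquad i\in\mathcal V_r.$$

Choose a regular agent $i$ that maximizes $|u_i|$. All nonzero terms on the left have the sign of $u_i$, and each stubborn neighbor contributes $u_i$. By (D.1),
$$\tfrac12d^s_{\min}\,\varepsilon^{\mathcal G}\le3\sqrt{d_{\max}\log n}.\qquad\square$$

## References

[1] D. Acemoğlu, G. Como, F. Fagnani, and A. Ozdaglar, *Opinion fluctuations and disagreement in social networks*, Math. Oper. Res., 38 (2013).

[2] D. Aldous and D. Lanoue, *A lecture on the averaging process*, Probab. Surv., 9 (2012).

[3] P. Andreou and M. Olvera-Cravioto, *Opinion dynamics on non-sparse networks with community structure*, arXiv:2401.04598.

[4] P. Berenbrink, C. Cooper, C. Gava, D. Kohan Marzagão, F. Mallmann-Trenn, N. Rivera, and T. Radzik, *Distributed averaging in opinion dynamics*, arXiv:2211.17125.

[5] S. Bobkov and M. Ledoux, *Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution*, Probab. Theory Related Fields, 107 (1997).

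[6] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[7] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, *Randomized gossip algorithms*, IEEE Trans. Inform. Theory, 52 (2006).

[8] G. Como and F. Fagnani, *Scaling limits for continuous opinion dynamics systems*, Ann. Appl. Probab., 21 (2011).

[9] P. Frasca and J. M. Hendrickx, *On the mean square error of randomized averaging algorithms*, Automatica, 49 (2013).

[10] J. Gutiérrez-Ramírez, D. Salas, and V. Verdugo, *Mean-field concentration of opinion dynamics in random graphs*, arXiv:2412.03207.

[11] J. Lehec, *Representation formula for the entropy and functional inequalities*, Ann. Inst. Henri Poincaré Probab. Stat., 49 (2013).

[12] Y. Ollivier, *Ricci curvature of Markov chains on metric spaces*, J. Funct. Anal., 256 (2009).

[13] D. Paulin, *The convex distance inequality for dependent random variables, with applications to the stochastic travelling salesman and other problems*, Electron. J. Probab., 19 (2014).

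[14] C. Ravazzi, P. Frasca, R. Tempo, and H. Ishii, *Ergodic randomized algorithms and dynamics over networks*, IEEE Trans. Control Netw. Syst., 2 (2015).

[15] U. Rösler, *A fixed point theorem for distributions*, Stochastic Process. Appl., 42 (1992).

[16] P.-M. Samson, *Concentration of measure inequalities for Markov chains and Φ-mixing processes*, Ann. Probab., 28 (2000).

[17] F. Sau, *Concentration and local smoothness of the averaging process*, arXiv:2311.14176.

[18] M. Talagrand, *Concentration of measure and isoperimetric inequalities in product spaces*, Publ. Math. IHÉS, 81 (1995).

[19] L. Wang, Y. Xing, and K. H. Johansson, *On final opinions of the Friedkin–Johnsen model over random graphs with partially stubborn community*, arXiv:2409.05063.

[20] Y. Xing and K. H. Johansson, *Concentration in gossip opinion dynamics over random graphs*, SIAM J. Control Optim., 62 (2024); arXiv:2301.05352.

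[21] J. Zhang and D. Mukherjee, *Uniform-in-time Boltzmann mean-field limits for anchored binary opinion dynamics*, arXiv:2609.11039.
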